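# A Nearly Tight Tradeoff between Users and Download for Matrix Factorization with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender system with local differential privacy (LDP) hides both the items a user has rated and her ratings. Training it iteratively requires the server to send its current model to the users. Random projection has been proposed as a way to make both this download and the estimation error logarithmic in the number $m$ of items. In this paper, we determine how download and accuracy actually trade off. We consider $n$ independent users with bounded ratings whose means have rank $d$. Each item is rated independently with probability $s/m$, where $s\ge d$, the privacy budget is $\epsilon\le2$, and public randomness is free. If users download $b$ bits each during training, the minimax mean squared error of the predicted ratings is, up to a polylogarithmic factor,
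$$\min\Big\{1,\ \frac ds+\sqrt{\frac Nn}\Big\},\qquad N=\frac{m^2d^2}{\epsilon^2s}\max\Big\{1,\frac{md}{s(b+d)}\Big\}.$$
No incoherence or eigenvalue condition is needed, and we also obtain the faster rate that holds under an eigenvalue condition. The lower bound allows unlimited rounds, upload and computation. The upper bound is attained in polynomial time with one uploaded bit per user. Thus, for $d\le b\le md/s$, compressing the download by some factor multiplies the required number of users by the same factor, up to logarithms.

**Index Terms**—Local differential privacy, Matrix factorization, Downlink communication, Minimax lower bound, Random projection.

## 1 Introduction

Recommender systems learn from the (item, rating) pairs of their users, and both halves of a pair are sensitive. Local differential privacy (LDP) lets a system learn from these pairs without collecting them. Each user randomizes whatever leaves her device, so that the server can learn little about her whole record.

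Shin, Kim, Shin and Xiao [1] brought this per-user guarantee to matrix factorization. In their system, the server distributes its current item profiles, and each user answers with one randomized bit of a gradient. They identified the number $m$ of items as the main obstacle, because it governs both the error and the size of the server's messages. They proposed to remove both difficulties by random projection, aiming at an error and a download that grow with $\log m$. Their analysis of the projection has a gap (Section 6), but their question does not depend on it: *how accurate can a locally private recommender be when its users receive only a small part of the model?*

The corresponding question about the upload is well understood. With public randomness, one bit per user is essentially enough in one-round protocols [2]. Much less is known about the download. The standard lower bounds for interactive LDP [3], [4], [5] let every user read the entire history for free. Separations between interactive and non-interactive protocols [6], [7], [8] restrict the adaptivity of the messages rather than their length. Downlink lower bounds in distributed optimization [9], [10] concern particular families of algorithms and compressors.

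The goal of this paper is to answer the question for all protocols. We assume that ratings are bounded, that their means have rank $d$, and that a user rates each item independently with probability $s/m$, where $d\le s\le m$. We take $\epsilon\le2$ and allow free public randomness. Let $b$ be the number of bits that a user downloads during training, and put
$$N=\frac{m^2d^2}{\epsilon^2s}\max\Big\{1,\ \frac{md}{s(b+d)}\Big\}.\tag{1}$$
Our contributions are as follows.

- We prove a lower bound for every protocol with limited download.
  The mean squared error is at least a constant times $\min\{1,\,d/s+\sqrt{N/n}\}$ (Theorem 1). The server may revisit users any number of times, uploads may be arbitrarily long, and the download has to be bounded only on average.
- We match it up to a factor $O(\log^8m)$.
  Our algorithm runs in polynomial time, uses $O(\log m)$ rounds, and takes one bit from each user (Theorem 2). The two bounds also match when the $d$-th eigenvalue of the second moment of the mean ratings is at least $m/(\kappa d)$, for any $\kappa$ above an absolute constant. The term $\sqrt{N/n}$ is then replaced by $\min\{\sqrt{N/n},\kappa N/n\}$. The algorithm does not need to know $\kappa$.
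- We show that compression does not reduce the total training traffic.
  Fix a target error that is below a small constant and above a large multiple of $d/s$. Up to logarithmic factors, the optimal value of $n(b+d)$ is then the same for all $b\le md/s$, and further download does not help (Corollaries 1 and 2). For fixed $d$, $s$, $\epsilon$ and accuracy, the required number of users is $m^3/b$ for $1\le b\le m$, again up to logarithmic factors.

The budget $b$ covers training only. Delivering the finished model to those who want predictions is a separate cost, which we neither charge nor reduce.

The reason for the tradeoff is simple. A rating is informative about an item only in combination with the taste of the user who gave it. The user can learn her taste only from the profiles of the items she has rated, and she cannot ask for those profiles without naming the items. We show that the server cannot get around this by any choice of messages.

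This paper is organized as follows. Section 2 gives preliminaries and Section 3 describes the communication model. Section 4 proves the lower bound, and Section 5 presents the algorithm. Section 6 draws the consequences, Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

### 2.1 Matrix Factorization

A *population* consists of an item profile matrix $V\in\mathbb R^{m\times d}$ and a joint distribution of a user profile $u\in\mathbb R^d$ and ratings $r\in[-1,1]^m$. Given $u$, the ratings are independent and have mean vector $\theta=Vu$. Independently of $(u,r)$, each item $j$ is rated with probability $p=s/m$, independently across items. Let $y_j$ be the indicator that item $j$ is rated, and let $x_j=y_jr_j$. The user's *record* is $D=(y,x)$. Users are drawn independently from the population. We always assume $m\ge2$ and $1\le d\le s\le m$.

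Let $\Sigma=\mathbb E\,\theta\theta^T$. This matrix has rank at most $d$ and diagonal entries at most $1$, so $\lambda_d(\Sigma)\le m/d$. For $1\le\kappa\le\infty$, let $\mathcal P_\kappa$ be the class of populations with
$$\lambda_d(\Sigma)\ge \frac m{\kappa d}.$$
In particular, $\mathcal P_\infty$ contains all populations.

**TABLE 1. Notations**

| Notation | Meaning |
|---|---|
| $n$, $m$, $d$ | numbers of users, items and latent factors |
| $s=pm$ | expected number of ratings per user |
| $b$ | bits downloaded per user, a nonnegative integer |
| $\theta$, $x$ | a user's mean ratings and observed ratings |
| $\Sigma$ | second moment matrix of $\theta$ |
| $N$ | the quantity in (1) |
| $\tau$, $\tau_i$ | transcript, and the conversation with user $i$ |

### 2.2 Local Differential Privacy

Let $\rho$ denote the public randomness, in which we include all coins of the server. Let $\tau$ be the transcript of all messages.

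***Definition 1.*** A protocol satisfies $\epsilon$-LDP if, for every $\rho$, every transcript $t$, and any two datasets $\mathcal D,\mathcal D'$ that differ in the record of one user,
$$\Pr[\tau=t\mid\mathcal D,\rho]\le e^\epsilon\Pr[\tau=t\mid\mathcal D',\rho].$$

The two records may differ in all of their items and ratings, as in [1]. Only the total privacy loss is restricted, so the budget need not be divided among the iterations. We assume $0<\epsilon\le2$.

### 2.3 Standard Inequalities

Let $\mu$ be the density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. It is symmetric, its variance exceeds $1/31$, and its Fisher information is $4\pi^2$. We use the following facts.

(F1) *The van Trees inequality* [11]. Suppose that $\vartheta\in\mathbb R^h$ has independent coordinates with density $\mu$, and that an observation has Fisher information matrix $I(\vartheta)$. Then every estimator satisfies
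$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge \frac{h^2}{\mathbb E\operatorname{tr}I(\vartheta)+4\pi^2h}.$$
Our observations are outputs of a fixed channel applied to a finite-valued sample whose likelihood is smooth and has fixed support, so the regularity conditions hold.

(F2) *Hypercontractivity* [12, Ch. 9]. For independent uniform signs $\sigma_j$ and $r\ge1$,
$$\Big\|\sum_Sa_S\prod_{j\in S}\sigma_j\Big\|_{L^{2r}}^2\le\sum_S(2r-1)^{|S|}a_S^2.$$

(F3) *Singular values* [13]. For $h\ge k$, the singular values of an $h\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt h$, except with probability $2e^{-t^2/2}$. For independent centered entries of variance one that are bounded by an absolute constant, the same holds with $C(\sqrt k+t)$ in place of $\sqrt k+t$.

(F4) *Bernstein inequalities* [13], [14]. Write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, so that $\|XY\|_{\psi_1}\le C\|X\|_{\psi_2}\|Y\|_{\psi_2}$. An average of $n$ independent variables of $\psi_1$-norm at most $K$ is within $CK(\sqrt{t/n}+t/n)$ of its mean, except with probability $2e^{-t}$. A sum of independent centered vectors in $\mathbb R^k$, each of norm at most $K$ and with total variance at most $v$, has norm at most $C(\sqrt{vt}+Kt)$, except with probability $(k+1)e^{-t}$.

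## 3 System Overview

The server is untrusted and has a separate channel to each of $n$ users. Every user may send an opening message. The server then repeatedly chooses a user and sends her a nonempty bit string, and she replies with a finite string. Her replies depend on her record, her private coins, $\rho$, and her own conversation so far. She has no other source of information, so broadcasts and timing signals count as download. The protocol must terminate almost surely.

Let $\tau_i$ be the conversation with user $i$, and let $\ell(\tau_i)$ be the total number of bits that she receives. The protocol has *download $b$* if
$$\frac1n\sum_{i=1}^n\mathbb E\,\ell(\tau_i)\le b$$
under every population in the class considered. Non-interactive protocols have download $0$.

After training, a new user is drawn from the population. She computes a prediction $\hat\theta$ from her own record, $\rho$, and the entire transcript. The *risk* is $m^{-1}\mathbb E\|\hat\theta-\theta\|^2$. We write $R^*$ for the minimax risk over $\mathcal P_\kappa$ among $\epsilon$-LDP protocols with $n$ users and download $b$.

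## 4 A Lower Bound for Limited Download

### 4.1 What a Short Download Can Select

Fix $\rho$, so that the server is deterministic. For a conversation $t$, let $A_i(t\mid D)$ be the probability that user $i$, holding the record $D$, gives the replies in $t$ when she is sent the server messages in $t$. Then
$$\Pr[\tau=(t_1,\dots,t_n)\mid D_1,\dots,D_n]=\chi(t_1,\dots,t_n)\prod_{i=1}^nA_i(t_i\mid D_i),\tag{2}$$
where $\chi\in\{0,1\}$ indicates whether the conversations form a complete run of the server.

Call $t$ *possible* for user $i$ if $\tau_i=t$ has positive probability on some dataset. By Definition 1, a transcript with positive probability on one dataset has positive probability on all datasets. Hence (2) gives, for every possible $t$ and all records $D,D'$,
$$0<A_i(t\mid D)\le e^\epsilon A_i(t\mid D').\tag{3}$$

The first lemma says that a short conversation cannot be chosen to fit the item profiles much better than a fixed one does.

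***Lemma 1.*** Let $V$ be random and independent of $\rho$, and let the records be drawn independently given $V$. Suppose that, for every $\rho$ and every conversation $t$ possible for user $i$, we have a function $G_t\ge0$ with $\mathbb E\,e^{G_t(V)}\le e^K$. Then
$$\mathbb E\,G_{\tau_i}(V)\le K+\epsilon+\ln2+(\ln8)\,\mathbb E\,\ell(\tau_i).$$

*Proof.* Fix $\rho$ and an arbitrary record $D^\circ$. The event $\tau_i=t$ requires user $i$ to give the replies in $t$. By (3),
$$\Pr[\tau_i=t\mid V]\le\mathbb E[A_i(t\mid D_i)\mid V]\le e^\epsilon A_i(t\mid D^\circ).$$
There are at most $4^\ell$ sequences of nonempty strings of total length $\ell$. For each such sequence of server messages, the probabilities of the replies sum to at most one. Thus $\sum_t8^{-\ell(t)}A_i(t\mid D^\circ)\le2$, and
$$\mathbb E\big[e^{G_{\tau_i}(V)}8^{-\ell(\tau_i)}\big]\le e^\epsilon\sum_t8^{-\ell(t)}A_i(t\mid D^\circ)\,\mathbb E\,e^{G_t(V)}\le2e^{\epsilon+K}.$$
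Take logarithms, apply Jensen's inequality, and average over $\rho$. $\square$

### 4.2 The Information in One Conversation

For $w\in[-\frac12,\frac12]^m$, let $P_w$ be the product distribution on $\{-1,0,1\}^m$ with
$$P_w(x_j=\pm1)=p(1\pm w_j)/2.$$
This is the distribution of $x$ for a user with binary ratings and mean vector $w$. The scores $x_j/(1+w_jx_j)$ are independent and centered, and their variances are
$$\frac p{1-w_j^2}\le\frac{4p}3.\tag{4}$$

Our hard populations contain the tastes $w$ and $-w$ in equal proportions. The next lemma shows that a fixed question is then much less informative for typical $w$ than for the best $w$. The squared gradient is typically of order $p^2$, whereas the worst-case bound is of order $p$.

***Lemma 2.*** Let $\varphi:\{-1,0,1\}^m\to[0,1]$, and put $f(w)=\frac12(\mathbb E_{P_w}\varphi+\mathbb E_{P_{-w}}\varphi)$.

(i) For every $w$, we have $\|\nabla f(w)\|^2\le4p/3$.

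(ii) If $w$ has independent coordinates with density $\mu$, then $\mathbb E\exp\big(\|\nabla f(w)\|^2/(8p^2)\big)\le2$.

*Proof.* The $j$-th partial derivative of $\mathbb E_{P_w}\varphi$ is the inner product of $\varphi$ with the $j$-th score. Bessel's inequality and (4) bound the squared gradient by $4p/3$. The same holds at $-w$, which proves (i).

For (ii), write $x^S=\prod_{j\in S}x_j$, and define $w^S$ in the same way. The functions $p^{-|S|/2}x^S$ are orthonormal under $P_0$. Hence the coefficients $c_S=p^{-|S|/2}\mathbb E_{P_0}[\varphi\,x^S]$ satisfy $\sum_Sc_S^2\le1$. Since $dP_w/dP_0=\prod_j(1+w_jx_j)$,
$$f(w)=\sum_{|S|\text{ even}}p^{|S|/2}c_Sw^S.$$
Let $r\ge1$ be an integer. Condition on the absolute values of the coordinates of $w$, which are at most $1/2$, and apply (F2) to their signs. As $(2r-1)/4\le r/2$, we get
$$\|\partial_jf\|_{L^{2r}}^2\le\sum_{S\ni j,\ |S|\text{ even}}p^{|S|}(r/2)^{|S|-1}c_S^2.$$
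By the triangle inequality in $L^r$,
$$\big\|\,\|\nabla f\|^2\big\|_{L^r}\le p\sum_{|S|\ge2}|S|\,(pr/2)^{|S|-1}c_S^2.$$
If $pr\le1$, then $|S|(pr/2)^{|S|-1}\le pr\,|S|2^{1-|S|}\le pr$, so the right side is at most $p^2r$. If $pr>1$, part (i) bounds the left side by $4p/3\le4p^2r/3$. The bound $4p^2r/3$ therefore holds for all $r$. Expanding the exponential and using $r!\ge(r/e)^r$ gives
$$\mathbb E\exp\frac{\|\nabla f\|^2}{8p^2}\le1+\sum_{r\ge1}(e/6)^r\le2.\qquad\square$$

We now define the hard populations. Fix $a\in(0,1]$, and let $V\in[-\frac12,\frac12]^{m\times d}$ have columns $w_1,\dots,w_d$. A user has profile $0$ with probability $1-a$, and each of the profiles $\pm e_1,\dots,\pm e_d$ with probability $a/(2d)$. Her ratings are $\pm1$, so $x$ determines her record. Its distribution is
$$\mathsf P_V=(1-a)P_0+\frac a{2d}\sum_{l=1}^d(P_{w_l}+P_{-w_l}),$$
and $\Sigma=(a/d)VV^T$.

Let $\mathcal E$ be the event that the submatrix formed by the first $\lceil m/2\rceil$ rows of $V$ has smallest singular value at least $\sqrt{c_1m}$. By (F3), there are absolute constants $c_0,c_1>0$ such that, when $d\le c_0m$ and the entries are independent with density $\mu$, the event $\mathcal E$ has probability at least $1/2$. Our *prior* is this product distribution conditioned on $\mathcal E$.

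Put $\kappa_0=\max\{62,1/c_1\}$. If $a\ge\kappa_0/\kappa$, every population in the support of the prior lies in $\mathcal P_\kappa$.

***Lemma 3.*** Suppose that $d\le c_0m$ and $a\ge\kappa_0/\kappa$. Consider an $\epsilon$-LDP protocol with download $b$ over $\mathcal P_\kappa$. Let $J(V,\rho)$ be the trace of the Fisher information that $\tau$ carries about $V$, given $\rho$. Under the prior,
$$\mathbb E\,J\le640\,a^2\,md\,\frac nN.$$

*Proof.* Fix $\rho$ and $V$, and put $F_{i,t}(V)=\sum_x\mathsf P_V(x)A_i(t\mid x)$. By (2), the score of the transcript is $\sum_i\nabla\ln F_{i,\tau_i}(V)$. Its $i$-th term equals $\mathbb E[\nabla\ln\mathsf P_V(x_i)\mid\tau]$, where $x_i$ is the record of user $i$.

By (2) again, the records are independent given $\tau$. For $i\ne i'$, the expected inner product of the terms $i$ and $i'$ is therefore
$$\mathbb E\langle\nabla\ln\mathsf P_V(x_i),\nabla\ln\mathsf P_V(x_{i'})\rangle=0.$$
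Hence $J=\sum_i\mathbb E\big[\|\nabla\ln F_{i,\tau_i}(V)\|_F^2\mid V,\rho\big]$.

Fix $i$ and a possible conversation $t$. By (3), we can write
$$A_i(t\mid x)=A_{\min}\big(1+(e^\epsilon-1)\varphi_t(x)\big),\qquad A_{\min}>0,\quad 0\le\varphi_t\le1.$$
Let $f_t$ be the function that Lemma 2 associates with $\varphi_t$. We have $F_{i,t}\ge A_{\min}$, and the gradient of $F_{i,t}$ in $w_l$ is $A_{\min}(e^\epsilon-1)(a/d)\nabla f_t(w_l)$. Since $e^\epsilon-1\le4\epsilon$,
$$\|\nabla\ln F_{i,t}(V)\|_F^2\le\frac{16\epsilon^2a^2}{d^2}\,U_t(V),\qquad U_t(V)=\sum_{l=1}^d\|\nabla f_t(w_l)\|^2.$$

Lemma 2(i) gives $U_t\le4pd/3$. The columns are independent before we condition on $\mathcal E$, so Lemma 2(ii) gives $\mathbb E\exp(U_t/(8p^2))\le2^{d+1}$ under the prior. Lemma 1 then yields
$$\mathbb E\,U_{\tau_i}(V)\le40p^2\big(d+\mathbb E\,\ell(\tau_i)\big).$$
Summing each of the two bounds over the users, we obtain
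$$\mathbb E\,J\le640\,n\epsilon^2a^2\min\Big\{\frac pd,\ \frac{p^2(b+d)}{d^2}\Big\}.$$
By (1), the minimum equals $md/(\epsilon^2N)$. $\square$

### 4.3 The Minimax Lower Bound

***Theorem 1.*** Let $1\le d\le s\le m$, $0<\epsilon\le2$ and $\kappa_0\le\kappa\le\infty$. For all $n\ge1$ and $b\ge0$,
$$R^*\ge c\min\Big\{1,\ \frac ds+\min\Big\{\sqrt{\frac Nn},\ \frac{\kappa N}n\Big\}\Big\}.$$

*Proof.* We first show that $R^*\ge d/(82s)$. Take $d$ disjoint blocks of $h=\lfloor m/d\rfloor\ge m/(2d)$ items. Give the items of block $l$ the profile $e_l$, and give all other items the profile $0$. Let $u$ have independent coordinates with density $\mu$, and let the ratings be binary. Then $\lambda_d(\Sigma)\ge h/31\ge m/(62d)$, so this population is in $\mathcal P_\kappa$.

The transcript is independent of the new user. By (4) and (F1), each of her coordinates $u_l$ is estimated with mean squared error at least
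$$\frac1{4\pi^2+4ph/3}\ge\frac d{41s}.$$
At least half of the items lie in the blocks, which proves the claim. If $d>c_0m$, then $d/s>c_0$ and the theorem follows. We therefore assume $d\le c_0m$.

Choose a positive $a\in[\kappa_0/\kappa,1]$ and draw $V$ from the prior. Reveal to the new user her own profile, which can only reduce the Bayes risk. If her profile is $\pm e_l$, she has to estimate $w_l$ from $\tau$ and an independent sample of $P_{\pm w_l}$.

Now let $h=\lfloor m/2\rfloor$. The last $h$ entries of $w_l$ have density $\mu$ and are independent of each other and of the remaining entries of $V$. Let $J_l$ be their contribution to $J$. By (4), the user's own sample contributes at most $4h/3$ to the trace of the Fisher information. Apply (F1) conditionally on $\rho$ and the remaining entries, and then apply Jensen's inequality. Her expected squared error is at least $h^2/(\mathbb E J_l+41h)$.

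We average over $l$, using Jensen's inequality, $\sum_lJ_l\le J$ and Lemma 3:
$$R^*\ge\frac am\cdot\frac{h^2}{\mathbb EJ/d+41h}\ge\frac{c\,a}{1+a^2n/N}\ge\frac c2\min\Big\{a,\frac N{an}\Big\}.$$
Take $a$ to be the point of $[\kappa_0/\kappa,1]$ nearest to $\sqrt{N/n}$. This gives $R^*\ge c\min\{1,\sqrt{N/n},\kappa N/n\}$. Together with the first bound, it proves the theorem. $\square$

The proof uses the download only through Lemma 1. By the Donsker–Varadhan inequality, the left side of that lemma is also at most $K+I(V;\tau_i\mid\rho)$. Theorem 1 therefore remains true for messages of any length, if $b$ instead bounds the average mutual information between $V$ and a user's conversation under the prior above. A server that keeps its model secret from its contributors pays the same price as one that saves bandwidth.

## 5 Private Matrix Factorization with Limited Download

### 5.1 The Algorithm

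We use a noisy power iteration [15] in which every user receives a few signs of her own random projection of the current model. Unlike a single projection shared by all users, independent projections lose no direction of the item space.

Put $L=\ln m$ and define
$$k=\lceil100(d+L)\rceil,\qquad\delta=\tfrac14\sqrt{k/m},\qquad T=\lceil\log_2(1/\delta)\rceil,\qquad n_0=\lfloor n/(T+1)\rfloor,$$
$$q=\max\{1,\min\{b,\lfloor k/p\rfloor\}\},\qquad\beta=1+\frac{2(q-1)}{\pi k},$$
$$H=C_1sL^3,\qquad B=H\,\frac{e^\epsilon+1}{e^\epsilon-1},\qquad\eta=\frac2p+\frac{C_2H\sqrt m}{\epsilon p^2\sqrt{\beta n_0}}.$$
Here $C_1$ and then $C_2$ are chosen as sufficiently large absolute constants.

If $m$ is below a suitable absolute constant, or $k>m/16$, or $n<NL^8$, we simply predict $\hat\theta=0$. In the first two cases $d/s\ge c$, so in all three cases the bound of Theorem 2 below is trivial. We exclude these cases from now on. In particular, $n_0\ge m$.

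We append $k$ dummy items that nobody rates, and pad vectors and matrices with zeros where needed. For $Q\in\mathbb R^{(m+k)\times k}$, let $\bar Q$ denote its first $m$ rows. The dummy items regularize the iteration and prevent it from concentrating on a few real items.

---

**Algorithm 1** Private Power Iteration with One-Bit Projections

**input:** $n$ users, parameters $m,d,s$, download $b$, and privacy budget $\epsilon$

**output:** Item profile matrix $\hat V\in\mathbb R^{m\times d}$

1. Draw an $m\times k$ standard Gaussian matrix $\Gamma$. Let $Q_0$ be $\Gamma(\Gamma^T\Gamma)^{-1/2}$, padded with zeros.
2. For $t=0,\dots,T$, take $n_0$ new users and do the following.
   - For each such user $i$, draw public independent $\xi_i\sim\mathcal N(0,I_m)$, $\phi_{i1},\dots,\phi_{iq}\sim\mathcal N(0,I_{m+k})$, and $\omega_i$ uniform on the unit sphere of $\mathbb R^k$.
   - The server sends her the $q$ bits $\sigma_{ih}=\operatorname{sign}\langle\phi_{ih},Q_t\omega_i\rangle$. Both sides form $g_i=q^{-1/2}\sum_h\sigma_{ih}\phi_{ih}$.
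   - She computes $\zeta_i=\langle\xi_i,x_i\rangle\langle g_i,x_i\rangle$ and projects it onto $[-H,H]$ to get $\bar\zeta_i$. She returns a random sign $z_i$ with mean $\bar\zeta_i/B$.
   - The server computes $Y_t=\dfrac B{n_0p^2\beta}\sum_iz_i\,\xi_i\,(Q_t^Tg_i)^T$.
   - It takes for $Q_{t+1}$ an orthonormal basis of the columns of $\tilde Y_t=\begin{bmatrix}Y_t\\ \eta I_k\end{bmatrix}$.
3. Return the top $d$ left singular vectors $\hat V$ of $Y_T$.

---

A user with ratings $x$ computes her profile $\hat u=\hat V^Tx/p$ on her device and predicts $\hat\theta=\hat V\hat u$.

When $q=1$, nothing has to be sent. The user takes $g_i=\phi_{i1}$, and the server afterwards multiplies both $g_i$ and her reply by $\sigma_{i1}$. This leaves the distribution of $Y_t$ unchanged. Thus every user downloads at most $b$ bits, and the protocol is non-interactive when $b=0$.

The reply is the binary mechanism of [3], [16]. Whatever the record and the download are, each sign has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$. Since each user replies once, Algorithm 1 satisfies $\epsilon$-LDP.

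### 5.2 Accuracy of One Iteration

Let $M=p^{-2}\mathbb E\,xx^T$. Then $M=\Sigma+\Delta$, where $\Delta$ is diagonal with entries in $[0,1/p]$. In particular, $\lambda_{d+1}(M)\le1/p\le\eta/2$. Let $W\in\mathbb R^{m\times d}$ consist of top $d$ orthonormal eigenvectors of $M$.

Put $\nu=4\sqrt p+16\delta$. Call a matrix $Q$ with orthonormal columns *flat* if every row of $\bar Q$ has norm at most $\nu$.

***Lemma 4.*** Condition on a flat $Q_t$, and let $G_t=Y_t-M\bar Q_t$. With probability at least $1-m^{-3}$,
$$\|G_t\|\le\eta,\qquad\|W^TG_t\|\le\eta\delta,\qquad\max_j\|e_j^TG_t\|\le\eta\delta.\tag{5}$$
Whenever (5) holds, $Q_{t+1}$ is flat.

*Proof.* We drop the indices $i$ and $t$, and put $w=Q\omega$.

*The distribution of $g$.* Splitting each $\phi_h$ along $w$ gives $g=Sw+g_\perp$. Here $S=q^{-1/2}\sum_h|\langle\phi_h,w\rangle|$ is independent of $\omega$, and given $(S,\omega)$ we have $g_\perp\sim\mathcal N(0,I-ww^T)$. Since $\mathbb ES^2=1+2(q-1)/\pi$ and $\mathbb E\,ww^T=QQ^T/k$,
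$$\mathbb E[gg^T]\,Q=\beta Q.\tag{6}$$
We also have $\mathbb ES\le\sqrt q$ and $\|S-\mathbb ES\|_{\psi_2}\le C$. For fixed $v$,
$$|S\langle w,v\rangle|\le\sqrt q\,|\langle\omega,Q^Tv\rangle|+|S-\mathbb ES|\,\|v\|.$$
A one-dimensional marginal of $\omega$ has $\psi_2$-norm at most $C/\sqrt k$. Hence
$$\|\langle g,v\rangle\|_{\psi_2}\le C\big(\|v\|+\sqrt{q/k}\,\|Q^Tv\|\big)\le C\sqrt\beta\,\|v\|.\tag{7}$$

*Clipping is rare.* Condition on the user's profile. The coordinates $x_j-p\theta_j$ are independent and centered, are bounded by $2$, and have variance at most $p$. By (F4) and flatness, except with probability $m^{-11}$,
$$\|x\|^2\le CsL,\qquad\|Q^Tx\|\le p\sqrt m+C\big(\sqrt{pkL}+\nu L\big).$$
We have $q/k\le1/p$ and $k\le CsL$. On this event, therefore,
$$\sqrt{q/k}\,\|Q^Tx\|\le\sqrt s+C\big(\sqrt{kL}+L+L\sqrt{k/s}\big)\le C\sqrt s\,L^{3/2}.$$
Given such an $x$, the Gaussian tail bound and (7) show that $|\langle\xi,x\rangle|\le C\sqrt s\,L$ and $|\langle g,x\rangle|\le C\sqrt s\,L^2$, except with probability $m^{-11}$. Thus $\Pr[|\zeta|>H]\le m^{-10}$ for large enough $C_1$.

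*Bias.* By independence and (6), $\mathbb E[\zeta\,\xi(Q^Tg)^T]=p^2\beta M\bar Q$. For unit vectors $v\in\mathbb R^m$ and $v'\in\mathbb R^k$, the variable $\zeta\langle\xi,v\rangle\langle g,Qv'\rangle$ has $L^2$-norm at most $C\beta m$. This follows from Hölder's inequality, (7) and $\|x\|\le\sqrt m$. By the Cauchy–Schwarz inequality,
$$\|\mathbb EY-M\bar Q\|\le\frac{C\beta m\cdot m^{-5}}{p^2\beta}\le Cm^{-2}\le\frac{\eta\delta}2.$$

*Fluctuation.* Since $B\le3H/\epsilon$, the variable $Bz\langle\xi,v\rangle\langle g,Qv'\rangle$ has $\psi_1$-norm at most $CH\sqrt\beta/\epsilon$. Let $A$ be a fixed $m\times h$ matrix with orthonormal columns. Apply (F4) on $1/4$-nets of the unit spheres of $\mathbb R^h$ and $\mathbb R^k$, which have at most $9^h$ and $9^k$ points. As $h+k\le2n_0$, we get
$$\|A^T(Y-\mathbb EY)\|\le\frac{CH}{\epsilon p^2\sqrt\beta}\sqrt{\frac{h+k}{n_0}}$$
except with probability $2e^{-(h+k)}$. Taking $A=I_m$, $A=W$ and $A=e_j$ for each $j$ proves (5) for large enough $C_2$.

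*Flatness.* The norm of row $j\le m$ of $Q_{t+1}$ is the maximum of $|(Yv)_j|$ over all $v$ with $\|\tilde Yv\|=1$. Such a $v$ satisfies $\|v\|\le1/\eta$ and $\|Yv\|\le1$. Since $Y=\Sigma\bar Q+\Delta\bar Q+G$, it follows that $\|\Sigma\bar Qv\|\le3$. The matrix $\Sigma$ is positive semidefinite, so
$$|(\Sigma\bar Qv)_j|^2\le\Sigma_{jj}\,\langle\bar Qv,\Sigma\bar Qv\rangle\le3/\eta\le4p.$$
Moreover, $|(\Delta\bar Qv)_j|\le\nu/(p\eta)\le\nu/2$ and $|(Gv)_j|\le\delta$. Altogether, $|(Yv)_j|\le2\sqrt p+\nu/2+\delta\le\nu$. $\square$

### 5.3 Accuracy of the Final Profiles

The spectrum of $\Sigma$ is arbitrary, so we need a convergence bound that does not rely on an eigenvalue gap.

***Lemma 5.*** Suppose that the $d$-th singular value of $W^TQ_0$ is at least $\delta$, and that (5) holds for $t=0,\dots,T$. Then $P=\hat V\hat V^T$ satisfies $\|(I-P)\Sigma\|\le256\eta$.

*Proof.* Put $\lambda=128\eta$. Split $W=[U,U']$, where $U$ contains the eigenvectors with eigenvalue at least $\lambda$. Let $\Lambda$ and $\Lambda'$ be the corresponding diagonal matrices of eigenvalues. If $U$ is empty, then $\|\Sigma\|\le\|M\|<\lambda$ and we are done.

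In the padded space, $\tilde Y_t=MQ_t+\tilde G_t$ with $\|\tilde G_t\|\le\sqrt2\,\eta$ and $\|W^T\tilde G_t\|\le\eta\delta$. On the orthogonal complement of $W$, the matrix $M$ has norm at most $\eta/2$.

Put $K_t=8\cdot2^{-t}/\delta$ and $\gamma_t=2^{-t}/8$. Then $K_t\ge4$ for $t\le T$, and $K_T\le8$. We claim that for each $t\le T$ there is a matrix $Z_t$ such that, with $E_t=U'^TQ_tZ_t$,
$$U^TQ_tZ_t=I,\qquad\|Z_t\|\le K_t,\qquad1+\|E_t\|\le\prod_{h<t}(1-\gamma_h)^{-1}\le\frac43.\tag{8}$$
The last inequality holds because $\sum_h\gamma_h\le1/4$. For $t=0$, take $Z_0=(W^TQ_0)^\dagger W^TU$, for which $E_0=0$.

Assume (8) for $t$. Write $Q_tZ_t=U+U'E_t+X$, where $W^TX=0$ and $\|X\|\le K_t$. Then
$$\tilde Y_tZ_t=U\Lambda+U'\Lambda'E_t+F_t,\qquad F_t=MX+\tilde G_tZ_t,\tag{9}$$
and
$$\|F_t\|\le2\eta K_t=\lambda K_t/64,\qquad\|W^TF_t\|\le\eta\delta K_t\le\lambda\gamma_t.$$
Let $t<T$ and $O=\tilde Y_tZ_t\Lambda^{-1}$. Since $\|U^TO-I\|\le\gamma_t$, the matrix $O(U^TO)^{-1}$ is defined. Its columns lie in the span of $Q_{t+1}$, so it equals $Q_{t+1}Z_{t+1}$ for some $Z_{t+1}$. The first condition of (8) holds by construction. Using $\|\Lambda'\|\,\|\Lambda^{-1}\|\le1$, we obtain the other two:
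$$1+\|E_{t+1}\|\le1+\frac{\|E_t\|+\gamma_t}{1-\gamma_t}=\frac{1+\|E_t\|}{1-\gamma_t},$$
$$\|Z_{t+1}\|\le\frac{1+\|E_t\|+K_t/64}{1-\gamma_t}\le\frac43+\frac{K_{t+1}}{28}\le K_{t+1}.$$
This proves the claim.

At $t=T$, the first $m$ rows of (9) give $\|Y_TZ_T-U\Lambda\|\le\lambda/3+\lambda/8\le\lambda/2$. The matrix $Y_T$ is within $2\eta$ of $\Sigma\bar Q_T$, which has rank at most $d$. Hence $\|(I-P)Y_T\|\le2\eta=\lambda/64$, and
$$\|(I-P)U\Lambda\|\le\lambda/8+\lambda/2.$$
Finally, $\|M-U\Lambda U^T\|\le\lambda$ and $\|M-\Sigma\|\le\lambda/64$. Adding the last three bounds gives $\|(I-P)\Sigma\|\le2\lambda$. $\square$

***Theorem 2.*** Let $1\le d\le s\le m$ and $0<\epsilon\le2$. Algorithm 1 satisfies $\epsilon$-LDP and runs in $O(\log m)$ rounds and polynomial time. Each user downloads at most $b$ bits and uploads at most one bit. Simultaneously for all $1\le\kappa\le\infty$, its risk over $\mathcal P_\kappa$ is at most
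$$C\Big(\frac ds+\min\Big\{\sqrt{\frac{N\ln^8m}n},\ \frac{\kappa N\ln^8m}n\Big\}\Big).$$

*Proof.* Only the risk remains to be bounded. Apply (F3) with deviation $\sqrt k/4$ to $\Gamma$, to $W^T\Gamma$, and to each row of $\Gamma$. Except with probability $Cm^{-2}$, the following hold:

- the singular values of $\Gamma$ lie in $[\sqrt m/2,\,2\sqrt m]$;
- the $d$-th singular value of $W^T\Gamma$ is at least $\sqrt k/2$;
- every row of $\Gamma$ has norm at most $2\sqrt k$.

Then the $d$-th singular value of $W^TQ_0$ is at least $\delta$. The rows of $Q_0$ have norm at most $16\delta$, so $Q_0$ is flat. Each iteration uses new users, so Lemma 4 applies inductively. The conclusion of Lemma 5 thus holds with probability at least $1-1/m$.

Given the new user's profile, $x/p-\theta$ has independent centered coordinates of variance at most $1/p$. Therefore
$$\mathbb E\big[\|Px/p-\theta\|^2\mid P\big]\le\operatorname{tr}\big((I-P)\Sigma\big)+d/p.$$
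The trace is always at most $m$, so the exceptional event adds at most $1/m\le d/s$ to the risk. Otherwise, an eigenpair $(\lambda_l,v_l)$ of $\Sigma$ with $\lambda_l>0$ contributes
$$\lambda_l\|(I-P)v_l\|^2\le\min\{\lambda_l,\ (256\eta)^2/\lambda_l\}$$
to the trace. This is at most $256\eta$, and on $\mathcal P_\kappa$ it is also at most $(256\eta)^2\kappa d/m$. With $\gamma=256\,d\eta/m$, the risk is thus at most $2d/s+\min\{\gamma,\kappa\gamma^2\}$.

Since $k\le CdL$, we have
$$\beta\ge c\min\{1+b/k,\ 1/p\}\ge(c/L)\min\{1+b/d,\ 1/p\}.$$
Also $n_0\ge cn/L$, and (1) can be written as $N=md^2/(\epsilon^2p^2\min\{1+b/d,1/p\})$. Substituting these into the definition of $\eta$ gives
$$\gamma\le C\Big(\frac ds+\sqrt{\frac{NL^8}n}\Big).$$
If the first term is the larger one, the risk is at most $Cd/s$. If the second is larger, we substitute it into $\min\{\gamma,\kappa\gamma^2\}$. In both cases the stated bound follows. $\square$

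## 6 Users and Communication Cost

Theorems 1 and 2 determine the number of users needed for a given accuracy.

***Corollary 1.*** There are absolute constants $c_2,C_3>0$ with the following property. Let $\epsilon\le2$, $\kappa_0\le\kappa\le\infty$ and $C_3d/s\le\alpha\le c_2$. Then the least number $n^*$ of users for which $R^*\le\alpha$ satisfies
$$c\,N\min\Big\{\frac1{\alpha^2},\frac\kappa\alpha\Big\}\le n^*\le C\,N\min\Big\{\frac1{\alpha^2},\frac\kappa\alpha\Big\}\ln^8m.$$

*Proof.* The inequality $\min\{\sqrt{N/n},\kappa N/n\}\le\alpha$ is equivalent to $n\ge N\min\{\alpha^{-2},\kappa/\alpha\}$. Apply the two theorems with $\alpha$ changed by a constant factor. $\square$

***Corollary 2.*** Under the same assumptions, every $\epsilon$-LDP protocol with download $b$ and risk at most $\alpha$ over $\mathcal P_\kappa$ satisfies
$$n(b+d)\ge c\,\frac{m^3d^3}{\epsilon^2s^2}\min\Big\{\frac1{\alpha^2},\frac\kappa\alpha\Big\}.$$
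For every $b\le md/s$, Algorithm 1 attains this bound within a factor $O(\ln^8m)$.

*Proof.* By (1), $N(b+d)=\frac{m^2d^2}{\epsilon^2s}\max\{b+d,\,md/s\}$. If $b\le md/s$, the maximum is at most $2md/s$. $\square$

**TABLE 2. Required Number of Users** (fixed $\alpha$ as in Corollary 1, up to polylogarithmic factors)

| Download per user | Users |
|---|---|
| none, or $d\cdot\operatorname{polylog}m$ | $m^3d^2/(\epsilon^2s^2)$ |
| $d\le b\le md/s$ | $m^3d^3/(\epsilon^2s^2b)$ |
| $b\ge md/s$, including the whole model | $m^2d^2/(\epsilon^2s)$ |

**Effect of the download.** Table 2 has a negative and a positive side. A polylogarithmic download saves only a polylogarithmic factor in users over having no interaction at all. On the other hand, the model has $md$ entries, and about $md/s$ bits per user already give its full benefit.

**Effect of a shared projection.** Corollary 2 of [1] asserts that one shared projection $\Phi$ keeps the private iterate close to the non-private one, with an error that is logarithmic in $m$. Its proof applies the Johnson–Lindenstrauss inequality to a matrix that depends on $\Phi$. In the absence of privacy noise, the columns of that matrix lie in the kernel of $\Phi$, so the inequality fails whenever the matrix is nonzero. The privacy guarantees of [1] are not affected. Theorem 1 shows that, for prediction error in our model, no other protocol achieves the intended scaling either. Even an unlimited download leaves a requirement of order $m^2d^2/(\epsilon^2s)$ users.

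## 7 Related Work

Hua et al. [17] studied matrix factorization with an untrusted server that learns which items were rated. Shin et al. [1] hid the items as well and raised the download question studied here. Minto et al. [18] treat implicit feedback and send the whole item matrix to each client. Upadhyay [19] gives a non-interactive locally private low-rank factorization of a given matrix. With a trusted server, user-level private matrix completion is analyzed by Jain et al. [20] and Chien et al. [21].

The closest lower bounds are due to Banerjee, Hegde and Massoulié [22], who consider locally private clustering of items. In our notation, they show that non-adaptive protocols need $\Omega(m^2/s^2)$ users, and $\Omega(m^2/s)$ users when $s=o(m^{1/3})$. For adaptive protocols they obtain a bound of $\Omega(m\log m)$. They also give a non-adaptive algorithm with $O(m^2\log m/s)$ users under a separation condition on the clusters. For our prediction problem, the $m^2/s$ bound holds under full interaction and throughout the range of Corollary 1. Since we assume no separation, the non-interactive cost rises to $m^3/s^2$.

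Minimax theory under LDP goes back to Duchi, Jordan and Wainwright [3], and Duchi and Rogers [4] extended it to full interaction. The decomposition of Fisher information over users in Lemma 3 and its use with the van Trees inequality follow Barnes, Chen and Özgür [5]. They bound the information of each user uniformly over the parameter, which corresponds to part (i) of Lemma 2 and cannot detect the download. The dependence on $b$ comes from combining Lemma 1 with part (ii). Lemma 1 is a selection bound in the style of Russo and Zou [23], adapted to private two-way conversations. The use of hypercontractivity to limit what a short message says about parities is familiar from Gavinsky et al. [24].

The power of interaction in LDP is studied in [6], [7], [8]. Gruntkowska et al. [9] and Tyurin [10] prove downlink lower bounds for non-private optimization with zero-respecting methods and random sparsification. We are not aware of an earlier minimax rate for locally private matrix factorization that depends on the download.

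Our algorithm combines three known tools: the noisy power method of Hardt and Price [15], the binary mechanism of [3], [16], and signs of Gaussian projections as used by Plan and Vershynin [25]. Lemma 5 adapts the usual analysis of the power method to an arbitrary rank-$d$ spectrum.

## 8 Conclusion

We have determined, up to a factor $O(\log^8m)$, the minimax error of matrix factorization under per-user $\epsilon$-LDP as a function of the number of users and the training download. Below $md/s$ bits, every saving in download has to be paid for with proportionally more users, until the cost of a non-interactive protocol is reached at about $d$ bits. One uploaded bit per user suffices throughout.

Our results assume uniformly sampled items, pure privacy with $\epsilon\le2$, and free public randomness. The lower bound is information-theoretic and does not cover protocols whose privacy rests on cryptographic assumptions, such as single-server private information retrieval. Non-uniform item popularity, large privacy budgets and the remaining logarithmic factors are left open.

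## References

[1] H. Shin, S. Kim, J. Shin, and X. Xiao. Privacy enhanced matrix factorization for recommendation with local differential privacy. *IEEE Transactions on Knowledge and Data Engineering*, 30(9), 2018.

[2] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[3] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113(521), 2018.

[4] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In *COLT*, 2019.

[5] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[6] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

[7] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

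[8] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi. The role of interactivity in structured estimation. In *COLT*, 2022.

[9] K. Gruntkowska, A. Tyurin, and P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. In *NeurIPS*, 2024.

[10] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

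[15] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *NIPS*, 2014.

[16] T. Nguyen, X. Xiao, Y. Yang, S. C. Hui, H. Shin, and J. Shin. Collecting and analyzing data from smart device users with local differential privacy. arXiv:1606.05053, 2016.

[17] J. Hua, C. Xia, and S. Zhong. Differentially private matrix factorization. In *IJCAI*, 2015.

[18] L. Minto, M. Haller, H. Haddadi, and B. Livshits. Stronger privacy for federated collaborative filtering with implicit feedback. In *RecSys*, 2021.

[19] J. Upadhyay. The price of differential privacy for low-rank factorization. arXiv:1604.01429, 2016.

[20] P. Jain, O. Thakkar, and A. Thakurta. Differentially private matrix completion revisited. In *ICML*, 2018.

[21] S. Chien, P. Jain, W. Krichene, S. Rendle, S. Song, A. Thakurta, and L. Zhang. Private alternating least squares: practical private matrix completion with tighter rates. In *ICML*, 2021.

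[22] S. Banerjee, N. Hegde, and L. Massoulié. The price of privacy in untrusted recommendation engines. arXiv:1207.3269, 2012.

[23] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[24] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

[25] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory*, 59(1), 2013.
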